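\documentclass[12pt]{article}

\usepackage{fullpage,parskip}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\precompute}{\mathsf{PRECOMPUTE}}
\newcommand{\predict}{\mathsf{PREDICT}}
\newcommand{\abs}[1]{\lvert #1\rvert}
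\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\dfn}{\coloneqq}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\median}{median}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{remark}{Remark}

\title{Sketching a learning algorithm with random signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    How much machinery does it take to predict the effect of deleting training data?
    Gunn showed that, under a stability assumption, such predictions can be made with error $O(\varepsilon)$ and failure probability $\delta$ at an overhead of $\tilde{O}(\log(1/\delta)/\varepsilon^2)$ in training, inference, and storage.
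    That proof and its later Gaussian variant both rest on the high moments of a random complex vector, computed through the symmetric subspace.

    We give a simpler proof, using a scheme whose only randomness is independent signs.
    The symmetric subspace is replaced by the row sums of one $n \times n$ matrix.
    The assumption and the error bound are unchanged, and the overhead improves to $O(\log(1/\delta)/\varepsilon^2)$ with no hidden logarithms.

    The idea is to accept an exponential cost for high-order derivatives and to sample them exponentially less often.
\end{abstract}

{\small\tableofcontents}

\section{Introduction} \label{section:intro}

A basic question about a trained model is what it would have done had some of its training examples been withheld.
A \emph{data deletion scheme} answers this question without re-training.
It has two parts:
\begin{itemize}
    \item \emph{precomputation}, which sees only the learning algorithm and its data, and stores a sketch alongside the trained model; and
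    \item \emph{prediction}, which is later handed a set of examples and a measurement of the model, and estimates from the sketch the outcome of that measurement on a model trained without those examples.
\end{itemize}
The main theorem of Gunn \cite[Theorem 2]{Gun26} provides such a scheme, with vanishing error, whenever the measured outcome is a \emph{stable} function of the data.

In this work we give a short and elementary proof of that result.
Theorem~\ref{theorem:deletion} establishes all four of its guarantees (precomputation time, storage, prediction time, and error) for the same circuits, under the same assumption, for any number of deletions, and with the same constants in the error bound.
The only moment computation in the proof is the expectation of a product of four random signs.

The simplification comes from changing the sketch, and the change has three further benefits:
\begin{itemize}
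    \item the $\mathrm{polylog}(1/\varepsilon)$ factors disappear from every resource bound;
    \item real circuits are sketched in real arithmetic; and
    \item four-wise independence suffices, so the random directions can be stored compactly without a cryptographic assumption.
\end{itemize}
Gunn words the formal theorem in terms of two specific algorithms.
So that this wording is covered too, Appendix~\ref{section:original} gives a short direct analysis of those algorithms.
The body of the paper does not depend on it.

\subsection{Technical overview} \label{subsection:overview}

\paragraph{The setting.}
The learning algorithm $\calA$ and the measurement $\phi$ are arithmetic circuits.
Deleting a set $D$ of examples corresponds to running $\calA$ on the indicator vector $\bone_D$, so we want the value at $\bone_D$ of the polynomial
\[
    f(\bw) \dfn \phi(\calA(\bw)) = \sum_{r \ge 0} \inner{\bT^{(r)}}{\bw^{\otimes r}}.
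\]
If $f$ is $\alpha$-stable and $\abs{D} \le d$, then $\fnorm{\bT^{(r)}} \, \norm{\bone_D}^r \le 4^{-r} a$ for all $r \ge 1$, where $a \dfn \alpha(4\sqrt{d})$.

\begin{theorem*}[Informal version of Theorem~\ref{theorem:deletion}]
    With overhead $O(\log(1/\delta)/\varepsilon^2)$, and without knowing $\phi$ or $D$ during precomputation, one can predict $f(\bone_D)$ to within $\varepsilon a$ with probability at least $1-\delta$.
\end{theorem*}

\paragraph{Sketching by independent signs.}
If $\bg$ is a vector of random signs, then $\inner{\bg}{\bone_D}\,\bg$ is an unbiased estimate of $\bone_D$.
We put an independent copy of it into each of the $r$ slots of $\bT^{(r)}$.
Independence makes the result an unbiased estimate of the $r$th Taylor term, and it also makes the second moment factor over the slots.
Each slot loses a factor of $3$, so the variance is at most $(3/16)^r a^2$.

\paragraph{Paying for mixed derivatives.}
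This estimate needs a derivative of $f$ in $r$ different directions, which costs about $3^r$ evaluations of the circuit.
Taking $k \approx 1/\varepsilon^2$ samples at every order up to $\log(1/\varepsilon)$ would therefore be too slow by a power of $1/\varepsilon$.
But the high orders have very small variance, so they need few samples.
We take $k/4^r$ samples at order $r$, until we run out.
Cost and variance are then the same geometric series:
\[
    \text{cost: } \sum_{r \ge 1} \frac{k}{4^r} \cdot 3^r = 3k,
    \qquad\qquad
    \text{variance: } \sum_{r \ge 1} \frac{4^r}{k} \cdot \Bigl(\frac{3}{16}\Bigr)^r a^2 = \frac{3a^2}{k}.
\]
The orders that receive no sample contribute only $O(a/k)$.
A single median over $O(\log(1/\delta))$ repetitions finishes the proof.

\subsection{Related work} \label{subsection:related-work}

\paragraph{Sketching in a single complex direction.}
We take from \cite{Gun26} the formulation of the problem, the definition of stability, and the plan of sketching a truncated Taylor series by forward-mode differentiation.
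The device of storing the outputs of $\calA$ as ring elements, so that $\phi$ can be applied later, is also Gunn's.

Gunn's sketch puts the \emph{same} random unit vector $\bpsi \in \C^n$ into every slot.
To handle the resulting dependence, the proof shows that tensor powers span the symmetric subspace, averages over the unitaries fixing a vector, and deduces that $\E (\bpsi\bpsi^\dagger)^{\otimes r}$ is a multiple of the projection onto that subspace.
It applies this identity at orders $r$ and $2r$, bounds a ratio of dimensions, and then takes a separate median-of-means at each order and a union bound.
Liaw, Mehta, Velegkas, and Zhou \cite[Sections 2.1 and 4.1]{LMVZ26} present the sketch with a complex Gaussian vector, which is the simplest earlier treatment we know.
This removes the ratio of dimensions, but keeps the moment identity (quoted from \cite{Har13}) and the order-by-order robust estimation.
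Our proof uses neither.

\paragraph{Sketching in several directions.}
Both papers mention the alternative that we pursue.
Gunn sets multi-directional derivatives aside because their cost is exponential in the order \cite[Section 4.2]{Gun26}.
Liaw et al.\ name projections onto $\bg_1 \otimes \dots \otimes \bg_r$ as a natural first idea before turning to a single complex vector.
Our contribution is the observation that stability already pays for the exponential cost.

\paragraph{Sources of our tools.}
None of the individual tools is new, although we prove each lemma that we use.
Sign sketches combined with medians of means go back to Alon, Matias, and Szegedy \cite{AMS99}.
Their tensor products were studied by Indyk and McGregor \cite{IM08} and by Braverman, Chung, Liu, Mitzenmacher, and Ostrovsky \cite{BCLMO10}; Lemma~\ref{lemma:signs} is an inner-product form of the $3^r$ variance bound in the latter work.
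Kar and Karnick \cite{KK12} approximate dot product kernels by products of sign projections with a geometrically distributed degree, which is close in spirit to our estimator.
Drawing fewer samples of the expensive, low-variance terms of a series is the principle of multilevel Monte Carlo \cite{Hei01,Gil08}.
The ring in Section~\ref{subsection:forward-ad} is known as the hyper-dual or multidual numbers \cite{FA11,AGM20}.

\section{Preliminaries} \label{section:preliminaries}
Our conventions and model of computation are those of \cite{Gun26}.

\subsection{Notation}
We write $[n] \dfn \{1, \dots, n\}$, and $\bone_D \in \{0,1\}^n$ for the indicator of $D \subseteq [n]$.
Tensors are treated as long vectors, with inner product $\inner{\bu}{\bv} \dfn \bu^\dagger \bv$ and Frobenius norm $\fnorm{\bT} \dfn \sqrt{\inner{\bT}{\bT}}$.
A \emph{random sign vector} is a uniform element of $\{-1,1\}^n$.
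For a complex random variable, $\Var[\xi] \dfn \E\abs{\xi - \E\xi}^2$.
The \emph{median} of $m$ complex numbers is taken separately in the real and imaginary parts; linear-time selection finds it in $O(m)$ operations.

\subsection{Arithmetic circuits}
An \emph{arithmetic circuit} computes its outputs from its inputs and complex constants through an acyclic graph of $+$ and $\times$ gates.
Its $\size$ is the largest of its numbers of inputs, outputs, and edges.
A circuit $F$ can be run on inputs from any commutative $\C$-algebra, using $O(\size(F))$ operations of that algebra.
Arithmetic on numbers is exact, a number takes constant space, and each operation or memory lookup takes constant time.

A circuit $f$ with $n$ inputs and one output computes a polynomial, so it has a unique finite expansion $f(\bw) = \sum_{r \ge 0} \inner{\bT^{(r)}}{\bw^{\otimes r}}$ in which each $\bT^{(r)} \in (\C^n)^{\otimes r}$ is symmetric, i.e., unchanged by permuting its indices.
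We call the $\bT^{(r)}$ the \emph{Taylor coefficients} of $f$.

\section{The toolkit} \label{section:toolkit}
Section~\ref{subsection:forward-ad} computes a projection of a Taylor coefficient, Section~\ref{subsection:signs} turns that projection into an estimate, and Section~\ref{subsection:stable} recalls the stability assumption.

\subsection{Forward-mode differentiation in several directions} \label{subsection:forward-ad}
Let $R_r \dfn \C[z_1, \dots, z_r]/(z_1^2, \dots, z_r^2)$.
An element of $R_r$ has $2^r$ coefficients, one for each subset of the variables.
A product has one term for each ordered pair of disjoint subsets, and there are $3^r$ such pairs.
Hence a circuit $F$ can be run over $R_r$ in $O(3^r \, \size(F))$ operations.

\begin{lemma} \label{lemma:mixed}
    Let $f$ have Taylor coefficients $\bT^{(0)}, \bT^{(1)}, \dots$ and let $\bg_1, \dots, \bg_r \in \C^n$.
    The coefficient of $z_1 \cdots z_r$ in $f(z_1 \bg_1 + \dots + z_r \bg_r) \in R_r$ is $r! \, \inner{\bT^{(r)}}{\bg_1 \otimes \dots \otimes \bg_r}$.
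\end{lemma}
\begin{proof}
    Expand $\sum_{\ell} \inner{\bT^{(\ell)}}{(z_1 \bg_1 + \dots + z_r \bg_r)^{\otimes \ell}}$.
    The monomial $z_1 \cdots z_r$ arises only for $\ell = r$, once for each ordering of $\bg_1, \dots, \bg_r$.
    These $r!$ terms are equal because $\bT^{(r)}$ is symmetric.
\end{proof}

\subsection{Random signs} \label{subsection:signs}

\begin{lemma} \label{lemma:signs}
    Let $\bT \in (\C^n)^{\otimes r}$ and $D \subseteq [n]$.
    For independent random sign vectors $\bg_1, \dots, \bg_r$, let
    \[
        \xi \dfn \inner{\bT}{\bg_1 \otimes \dots \otimes \bg_r} \, \prod_{t=1}^r \inner{\bg_t}{\bone_D}.
    \]
    Then $\E\xi = \inner{\bT}{\bone_D^{\otimes r}}$ and $\Var[\xi] \le (3\abs{D})^r \, \fnorm{\bT}^2$.
\end{lemma}
\begin{proof}
    Take one random sign vector $\bg$ and let $\by \dfn \inner{\bg}{\bone_D} \, \bg$.
    A product of coordinates of $\bg$ has mean $1$ if every index occurs an even number of times, and mean $0$ otherwise.
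    So $\E\by = \bone_D$, and the positive semidefinite matrix $\bM \dfn \E[\by\by^\dagger]$ has entries
    \[
        M_{ij} = \sum_{k, \ell \in D} \E[g_i g_j g_k g_\ell] =
        \begin{cases}
            \abs{D} & \text{if } i = j, \\
            2 & \text{if } i \ne j \text{ and } i, j \in D, \\
            0 & \text{otherwise.}
        \end{cases}
    \]
    The entries are nonnegative and each row sums to at most $3\abs{D}$, so the eigenvalues of $\bM$ lie in $[0, 3\abs{D}]$.

    Now $\xi = \inner{\bT}{\bY}$, where $\bY$ is the tensor product of $r$ independent copies of $\by$.
    By independence, $\E\bY = \bone_D^{\otimes r}$ and $\E[\bY\bY^\dagger] = \bM^{\otimes r}$.
    The first identity gives the mean.
    The second gives $\Var[\xi] \le \E\abs{\xi}^2 = \inner{\bT}{\bM^{\otimes r} \bT} \le (3\abs{D})^r \, \fnorm{\bT}^2$.
\end{proof}

\subsection{Stable arithmetic circuits} \label{subsection:stable}

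\begin{definition}[\cite{Gun26}]
    A circuit with Taylor coefficients $\bT^{(r)}$ is \emph{$\alpha$-stable} if $\fnorm{\bT^{(r)}} \le \alpha(B)/B^r$ whenever $B > 0$ and $r \ge 1$.
    The function $\alpha$ may take the value $\infty$.
\end{definition}

We need only $B = 4\sqrt{d}$.
Writing $a \dfn \alpha(4\sqrt{d})$, the definition and the Cauchy--Schwarz inequality give, for $\abs{D} \le d$ and $r \ge 1$,
\begin{equation} \label{equation:decay}
    \abs{\inner{\bT^{(r)}}{\bone_D^{\otimes r}}} \le \abs{D}^{r/2} \, \fnorm{\bT^{(r)}} \le 4^{-r} a.
\end{equation}

\section{Data deletion} \label{section:data-deletion}

\subsection{The data deletion problem}
A \emph{learning algorithm} is a circuit $\calA$ from $n$ downweights, one per training example, to $p$ model parameters.
The model trained on all the data is $\calA(\bzero)$, and the model trained without $D \subseteq [n]$ is $\calA(\bone_D)$.
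A \emph{measurement} is a circuit $\phi$ from $p$ parameters to one number.
Precomputation receives only $\calA$.
Prediction receives $\phi$ and a list of the elements of $D$, has random access to the stored data, and must estimate $\phi(\calA(\bone_D))$.
As in \cite{Gun26}, probabilities are over the precomputation, for an arbitrary fixed pair $(D, \phi)$.

\subsection{Our data deletion scheme}
We amplify the success probability with the usual median trick.

\begin{lemma} \label{lemma:median}
    Let $\mu \in \C$ and $\tau \ge 0$, and let $\eta_1, \dots, \eta_m$ be independent complex random variables with $\E\abs{\eta_j - \mu}^2 \le \tau^2/8$.
    Their median is within $\tau$ of $\mu$ with probability at least $1 - e^{-m/8}$.
\end{lemma}
\begin{proof}
    By Markov's inequality, each event $\abs{\eta_j - \mu} > \tau/\sqrt{2}$ has probability at most $1/4$.
    By Hoeffding's inequality, half or more of these events occur with probability at most $e^{-2m(1/4)^2} = e^{-m/8}$.
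    If fewer than half occur, the real and imaginary parts of the median are each within $\tau/\sqrt{2}$ of those of $\mu$.
\end{proof}

A \emph{probe of order $r$} consists of independent random sign vectors $\bg_1, \dots, \bg_r$ together with
\[
    \bp \dfn \calA(z_1 \bg_1 + \dots + z_r \bg_r) \in R_r^p.
\]
Its \emph{value} on $(D, \phi)$ is
\[
    \frac{1}{r!} \cdot \bigl(\text{coefficient of } z_1 \cdots z_r \text{ in } \phi(\bp)\bigr) \cdot \prod_{t=1}^r \inner{\bg_t}{\bone_D}.
\]
Precomputation stores probes, and prediction averages their values.

\begin{algorithm}[H]
\caption{$\precompute_{s,m}(\calA)$} \label{algorithm:precomputation}
    For each $j \in [m]$ and $r \in [s]$, draw a list $L_{j,r}$ of $4^{s-r}$ probes of order $r$, all independently\;
    \Return the model $\calA(\bzero)$ and the lists $L_{j,r}$\;
\end{algorithm}

\begin{algorithm}[H]
\caption{$\predict(D, \phi)$} \label{algorithm:prediction}
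    For each $j \in [m]$, let $\eta_j \gets \phi(\calA(\bzero)) + \sum_{r=1}^s (\text{average value on $(D,\phi)$ of the probes in } L_{j,r})$\;
    \Return $\nu \gets \median(\eta_1, \dots, \eta_m)$\;
\end{algorithm}

\begin{theorem} \label{theorem:deletion}
    Given $\varepsilon, \delta \in (0, 1/2]$, run Algorithms~\ref{algorithm:precomputation} and~\ref{algorithm:prediction} with $s \dfn \lceil \log_4(32/\varepsilon^2) \rceil$ and $m \dfn \lceil 8 \ln(1/\delta) \rceil$.
    For every learning algorithm $\calA$ with $n$ inputs and $p$ outputs,
    \begin{itemize}
        \item precomputation takes $O(\size(\calA) \log(1/\delta)/\varepsilon^2)$ operations, and
        \item its output occupies $O((n+p) \log(1/\delta)/\varepsilon^2)$ space.
    \end{itemize}
    For every measurement $\phi$, every $d \ge 1$, and every $D \subseteq [n]$ with $\abs{D} \le d$,
    \begin{itemize}
        \item prediction takes $O((\size(\phi) + d) \log(1/\delta)/\varepsilon^2)$ operations, and
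        \item with probability at least $1 - \delta$ we have $\abs{\nu - \phi(\calA(\bone_D))} \le \varepsilon \cdot \alpha(4\sqrt{d})$, provided that $\phi \circ \calA$ is $\alpha$-stable.
    \end{itemize}
\end{theorem}

A larger $\varepsilon$ or $\delta$ can simply be replaced by $1/2$.

\begin{proof}
    \textbf{The error.}
    Let $f \dfn \phi \circ \calA$ have Taylor coefficients $\bT^{(r)}$, and let $a \dfn \alpha(4\sqrt{d})$, which we may assume is finite.
    For a probe of order $r$ we have $\phi(\bp) = f(z_1 \bg_1 + \dots + z_r \bg_r)$.
    By Lemma~\ref{lemma:mixed}, its value is therefore the variable $\xi$ of Lemma~\ref{lemma:signs} with $\bT = \bT^{(r)}$.
    It has mean $\inner{\bT^{(r)}}{\bone_D^{\otimes r}}$ and, by Inequality~(\ref{equation:decay}), variance at most $(3/16)^r a^2$.
    Thus $\E\eta_j$ is the Taylor expansion of $f(\bone_D)$ up to order $s$, and
    \[
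        \abs{\E\eta_j - f(\bone_D)} \le \sum_{r > s} 4^{-r} a \le 4^{-s} a,
        \qquad
        \Var[\eta_j] \le \sum_{r=1}^s \frac{(3/16)^r a^2}{4^{s-r}} \le 3 \cdot 4^{-s} a^2.
    \]
    Adding the squared bias to the variance,
    \[
        \E\abs{\eta_j - f(\bone_D)}^2 \le 4 \cdot 4^{-s} a^2 \le (\varepsilon a)^2/8.
    \]
    Lemma~\ref{lemma:median} now gives $\abs{\nu - f(\bone_D)} \le \varepsilon a$ with probability at least $1 - e^{-m/8} \ge 1 - \delta$.

    \textbf{The complexity.}
    A probe of order $r$ takes $O(3^r \, \size(\calA))$ operations to draw and $O(rn + 2^r p)$ space to store, and its value takes $O(3^r \, \size(\phi) + rd)$ operations to compute.
    These are $O(3^r)$ times $\size(\calA)$, $n + p$, and $\size(\phi) + d$, respectively.
    The sum of $3^r$ over all probes is
    \[
        m \sum_{r=1}^s 4^{s-r} \, 3^r \le 3m \cdot 4^s = O(\log(1/\delta)/\varepsilon^2).
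    \]
    This gives all three bounds, which also absorb the cost of $\calA(\bzero)$, $\phi(\calA(\bzero))$, and the median.
\end{proof}

\begin{remark}
    Lemma~\ref{lemma:signs} looks at only four coordinates of a sign vector at a time, so the coordinates within each vector need only be four-wise independent.
    As in \cite{AMS99}, such a vector has a short description.
    Identify $[n]$ with a subset of a field of size $2^b = O(n)$, choose a random polynomial of degree at most $3$, and let the first bit of its value at $i$ determine the $i$th sign.
    Each sign then costs $O(1)$ field operations to read, and the storage falls to $O(p \log(1/\delta)/\varepsilon^2)$ words.
    In \cite{Gun26}, removing $n$ from the storage bound uses a pseudorandom function.
\end{remark}

If the constants in $\calA$ and $\phi$ are real, then so is every number that the scheme handles.
This is consistent with the obstruction to real directions in \cite[Section 3.2]{Gun26}, which concerns tensor powers of one vector.
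Gunn's sketch does keep one advantage that neither theorem measures: a single pass through the circuit holds $O(\log(1/\varepsilon))$ numbers per wire, whereas our few top-order probes hold $2^s = O(1/\varepsilon)$.

\begin{thebibliography}{BCLMO10}

\bibitem[AGM20]{AGM20}
A.~M. Aguirre-Mesa, M.~J. Garcia, and H.~Millwater.
MultiZ: A library for computation of high-order derivatives using multicomplex or multidual numbers.
\emph{ACM Transactions on Mathematical Software}, 46(3), 2020.

\bibitem[AMS99]{AMS99}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
\emph{Journal of Computer and System Sciences}, 58(1):137--147, 1999.

\bibitem[Bar61]{Bar61}
V.~Bargmann.
On a Hilbert space of analytic functions and an associated integral transform, Part I.
\emph{Communications on Pure and Applied Mathematics}, 14:187--214, 1961.

\bibitem[BCLMO10]{BCLMO10}
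V.~Braverman, K.-M. Chung, Z.~Liu, M.~Mitzenmacher, and R.~Ostrovsky.
AMS without 4-wise independence on product domains.
In \emph{STACS}, 2010. arXiv:0806.4790.

\bibitem[FA11]{FA11}
J.~A. Fike and J.~J. Alonso.
The development of hyper-dual numbers for exact second-derivative calculations.
In \emph{49th AIAA Aerospace Sciences Meeting}, 2011.

\bibitem[Gil08]{Gil08}
M.~B. Giles.
Multilevel Monte Carlo path simulation.
\emph{Operations Research}, 56(3):607--617, 2008.

\bibitem[Gun26]{Gun26}
S.~Gunn.
How to sketch a learning algorithm.
arXiv:2604.07328, 2026.

\bibitem[Har13]{Har13}
A.~W. Harrow.
The church of the symmetric subspace.
arXiv:1308.6595, 2013.

\bibitem[Hei01]{Hei01}
S.~Heinrich.
Multilevel Monte Carlo methods.
In \emph{Large-Scale Scientific Computing}, LNCS 2179, pages 58--67, 2001.

\bibitem[IM08]{IM08}
P.~Indyk and A.~McGregor.
Declaring independence via the sketching of sketches.
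In \emph{SODA}, 2008.

\bibitem[KK12]{KK12}
P.~Kar and H.~Karnick.
Random feature maps for dot product kernels.
In \emph{AISTATS}, 2012.

\bibitem[LMVZ26]{LMVZ26}
C.~Liaw, A.~Mehta, G.~Velegkas, and F.~Zhou.
Sketching language models for context attribution.
arXiv:2611.17313, 2026.

\end{thebibliography}

\appendix

\section{Supplement to related work: the original algorithms} \label{section:original}

This appendix is for the reader who wants the theorem for Gunn's own algorithms.
We pass to the Gaussian estimator of \cite{LMVZ26} and read its moments off the classical orthogonality of monomials \cite{Bar61}.

The algorithms have parameters $s, k, m$.
Precomputation draws independent uniform unit vectors $\bpsi_1, \dots, \bpsi_k \in \C^n$ and stores each one with $\calA(z\bpsi_i)$, computed over $\C[z]/(z^{s+1})$.
Prediction applies $\phi$ to the stored ring elements.
The coefficient of $z^r$ in the result is $P_r(\bpsi_i)$, where $P_r(\bw) \dfn \inner{\bT^{(r)}}{\bw^{\otimes r}}$ is the degree-$r$ part of $\phi \circ \calA$.
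For $0 \le r \le s$, prediction splits the $k$ numbers
\[
    \xi_{i,r} \dfn \binom{n+r-1}{r} \, P_r(\bpsi_i) \, \inner{\bpsi_i}{\bone_D}^r
\]
into $m$ equal blocks and lets $\nu_r$ be the median of the block averages.
It returns $\nu_0 + \dots + \nu_s$.

\begin{proposition}[{\cite[Theorem 2]{Gun26}}]
    With $s \dfn \lceil \log_4(1/\varepsilon) \rceil$, $m \dfn \lceil 8\ln(s/\delta) \rceil$, and $k \dfn m \lceil 32/\varepsilon^2 \rceil$, these algorithms satisfy the conclusions of Theorem~\ref{theorem:deletion}, up to $\mathrm{polylog}(1/\varepsilon)$ factors in time and space.
\end{proposition}
\begin{proof}
    \textbf{The moments.}
    Fix $r \in [s]$ and let $\bx \dfn \bone_D$.
    Let $\bgamma \in \C^n$ be a standard complex Gaussian, so its coordinates are independent, with uniform phases and with squared moduli that are exponential of mean $1$.
    For multi-indices $b$, the monomials $\bgamma^b \dfn \prod_j \gamma_j^{b_j}$ are then orthogonal, and $\E\abs{\bgamma^b}^2 = b! \dfn \prod_j b_j!$.
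    We may take $\bpsi_i = \bgamma/\norm{\bgamma}$.
    This is independent of $\norm{\bgamma}^2$, a Gamma variable with $r$th moment $r!\binom{n+r-1}{r}$.
    Hence
    \[
        \xi_{i,r} = \E[\zeta \mid \bpsi_i], \qquad \text{where } \zeta \dfn P_r(\bgamma) \, \inner{\bgamma}{\bx}^r / r!,
    \]
    and so $\E\xi_{i,r} = \E\zeta$ and $\Var[\xi_{i,r}] \le \E\abs{\zeta}^2$.

    A unitary change of coordinates preserves $\fnorm{\bT^{(r)}}$ and the law of $\bgamma$, so assume $\bx = \norm{\bx}\,\be_1$.
    Write $P_r(\bw) = \sum_b c_b \bw^b$.
    The monomial $\bw^b$ comes from $r!/b!$ equal entries of $\bT^{(r)}$, so $\fnorm{\bT^{(r)}}^2 = \sum_b \abs{c_b}^2 \, b!/r!$.
    Orthogonality gives $\E\zeta = \norm{\bx}^r c_{(r,0,\dots,0)} = P_r(\bx)$ and, since $b_1 \le r$,
    \[
        \E\abs{\zeta}^2
        = \frac{\norm{\bx}^{2r}}{(r!)^2} \, \E\abs{P_r(\bgamma)\,\gamma_1^r}^2
        = \norm{\bx}^{2r} \sum_b \abs{c_b}^2 \, \frac{b!}{r!} \binom{b_1 + r}{r}
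        \le 4^r \, \norm{\bx}^{2r} \, \fnorm{\bT^{(r)}}^2.
    \]
    By Inequality~(\ref{equation:decay}), this is at most $4^{-r} a^2$.

    \textbf{The error.}
    Each block average has variance at most $4^{-r} \varepsilon^2 a^2/32$.
    By Lemma~\ref{lemma:median} and a union bound, with probability at least $1 - \delta$ we have $\abs{\nu_r - P_r(\bone_D)} \le 2^{-r-1} \varepsilon a$ for all $r \in [s]$.
    These errors sum to at most $\varepsilon a/2$, and $\nu_0$ is exact.
    By Inequality~(\ref{equation:decay}), the orders above $s$ contribute at most $4^{-s} a/3 \le \varepsilon a/2$.

    \textbf{The complexity.}
    A ring operation costs $O(s^2)$.
    Precomputation therefore takes $O(k s^2 \, \size(\calA))$ operations, the storage is $O(k(n + sp))$, and prediction takes $O(k(s^2 \, \size(\phi) + d))$ operations.
\end{proof}

\end{document}
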